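# On the Price of Unbiasedness in Generative Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative sufficient dimension reduction (GenSDR) learns a representation that is exhaustive for the central $\sigma$-field but need not be unbiased. We ask how many coordinates this relaxation can save. Suppose that the conditional velocity field has $s$ continuous derivatives in the $d_x$ covariates, and that its derivative has maximal rank $r$. We show that every locally Lipschitz exhaustive representation has at least $r$ coordinates. For $r\ge2$, the largest possible intrinsic dimension is exactly
$$\max\{r+1,\ r-1+\lceil (d_x-r+1)/s\rceil\},$$
and for $r=1$ it is two. The maximum is attained by Gaussian regression models in which GenSDR needs at most $r+1$ coordinates. At the sample level, $r$ can be estimated consistently, but no consistent test separates the smallest possible intrinsic dimension from the largest. Hence the intrinsic dimension has no consistent estimator, even for infinitely smooth models. It can be consistently confined to two consecutive integers if and only if $s\ge(d_x-1)/2$.

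## 1 Introduction

Nonlinear sufficient dimension reduction (SDR) replaces covariates $X\in\mathbb R^{d_x}$ by a few features that retain their information about a response $Y\in\mathbb R^{d_y}$. Its target is the central $\sigma$-field $\mathcal G_{Y|X}$, the smallest $\mathcal G\subseteq\sigma(X)$ with $Y\perp\!\!\!\perp X\mid\mathcal G$ (Lee, Li and Chiaromonte, 2013). A representation $R$ is *unbiased* if $\sigma(R(X))\subseteq\mathcal G_{Y|X}$, and *exhaustive* if the reverse inclusion holds. The usual model is
$$\mathcal G_{Y|X}=\sigma(R_0(X)),\qquad R_0:\mathbb R^{d_x}\to\mathbb R^d, \tag{1}$$
and the least such $d$ is the intrinsic dimension.

Xu, Yu and Huang (2025) introduced GenSDR, which fits the conditional velocity field of a stochastic interpolation by a composition $g(R(x),y,t)$. They prove exhaustiveness for representations with $q\ge d$ coordinates and deliberately forgo unbiasedness, arguing that redundant information is acceptable when it takes up no extra coordinates. They treat $d$ as known and leave its estimation open. Exhaustiveness is also what the criteria of Tang and Li (2024), Cao (2026) and Zeng and Bura (2026) enforce.

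In this paper, we ask whether redundant information can *reduce* the number of coordinates, and by how much. In linear SDR it cannot, because a subspace containing the central subspace has at least its dimension. That dimension can also be estimated consistently under standard conditions (Luo and Li, 2016). Both facts fail for $\sigma$-fields. Table 1 shows the size of the failure for $d_x=50$, the dimension used in the simulations of Xu et al.

**Table 1.** Worst case for $d_x=50$ and velocity rank $r=2$.

| Smoothness $s$ | 1 | 2 | 5 | 10 | 24 | $\ge25$ |
|---|---|---|---|---|---|---|
| Largest intrinsic dimension | 50 | 26 | 11 | 6 | 4 | 3 |
| Coordinates that suffice for GenSDR in the extremal model | 3 | 3 | 3 | 3 | 3 | 2 |

The closest earlier idea is the rank criterion of Barankin and Katz (1959), which gives the dimension of a smooth sufficient statistic near regular points. Jacot (2023) compares Jacobian rank with bottleneck width for piecewise linear maps. Our problem differs because the link $g$ may be merely measurable, and the points at which the rank drops may carry positive probability. Those points decide the answer. We use Federer's form of Sard's theorem, the projection argument of Barański, Gutman and Śpiewak (2020), a variant of the singular map of Kaufman (1979), and the category method of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

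We make three contributions. First, we bound the intrinsic dimension on both sides in terms of the rank and smoothness of the velocity field. Second, we show that the upper bound is attained for every rank and smoothness. The new step is to superimpose singular maps in different directions, so that unbiasedness forces Lipschitz continuity on a cube of much larger dimension than the rank. Third, we construct a consistent interval for $d$ and prove that its worst-case length is optimal at every rank. This answers the estimation question of Xu et al. over these smoothness classes.

Section 2 fixes the setting, and Section 3 states the population bounds. Section 4 gives an example, which Section 5 extends to the general case. Section 6 treats estimation, and Section 7 concludes. All proofs are in the Supplementary Material below.

## 2 Preliminaries

### 2.1 Conditional velocity field

Let $Y_t=(1-t)\eta+tY$, where $\eta\sim N(0,I_{d_y})$ is independent of $(X,Y)$. The conditional velocity field is $b_0(x,y,t)=\mathbb E(Y-\eta\mid Y_t=y,X=x)$, and GenSDR minimizes
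$$\int_0^1\mathbb E\|Y-\eta-g(R(X),Y_t,t)\|_2^2\,\mathrm dt. \tag{2}$$
One time point suffices for our purposes. With $\varphi$ the standard Gaussian density,
$$b_0(x,y,\tfrac12)=\frac{\mathbb E\{2(Y-y)\varphi(2y-Y)\mid X=x\}}{\mathbb E\{\varphi(2y-Y)\mid X=x\}}. \tag{3}$$
Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d_y}$, let $\mathbb H=L_2(\mathbb B;\mathbb R^{d_y})$, and put $F(x)=b_0(x,\cdot,\frac12)\in\mathbb H$.

**Lemma 1.** *We have $\mathcal G_{Y|X}=\sigma(F(X))$.*

### 2.2 Models and dimensions

**Definition 1.** For $s\in\{1,2,\dots,\infty\}$, the class $\mathcal M_s$ consists of the laws of $(X,Y)$ such that

1. $X$ has a density on $\mathcal X=(0,1)^{d_x}$ that is bounded away from zero and infinity;
2. $\sup_x\mathbb E(\|Y\|_2^2\mid X=x)<\infty$;
3. $b_0(x,y,\frac12)$ and its $x$-derivatives up to order $s$ are continuous on $\mathcal X\times\mathbb B$, and the first derivatives are bounded.

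None of these bounds is assumed known.

**Definition 2.** The *velocity rank* is $r=\max_{x}\operatorname{rank}DF(x)$. The *exhaustive dimension* $d_{\rm ex}$ is the least $q$ for which some locally Lipschitz $R:\mathcal X\to\mathbb R^q$ is exhaustive. The *intrinsic dimension* $d$ is the least $q$ for which some such $R$ is both exhaustive and unbiased.

The Lipschitz requirement corresponds to the Sobolev condition that Xu et al. place on $R_0$. Continuity alone would be too weak, since a continuous real function on a cube can be injective outside a null set (Denny, 1964).

### 2.3 Notations

All $\sigma$-fields are compared modulo null sets. We write $\mathcal H^q$ for Hausdorff measure and $e_i$ for a coordinate vector. Set $\bar d_s(0)=0$, $\bar d_s(1)=2$, and
$$\bar d_s(r)=\max\Big\{r+1,\ r-1+\Big\lceil\frac{d_x-r+1}{s}\Big\rceil\Big\},\qquad 2\le r\le d_x.$$
In particular, $\bar d_\infty(r)=r+1$ for $r\ge1$.

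## 3 Population-level bounds

**Theorem 1.** *For every model in $\mathcal M_s$,*
$$r\le d_{\rm ex}\le d\le\bar d_s(r).$$
*If $r\ge2$, then $\bar d_s(r)$ bounded linear functionals of $F(X)$ generate $\mathcal G_{Y|X}$.*

The lower bound does not follow from the chain rule, because exhaustiveness supplies only a measurable link. We prove it with closed differential forms. The case $r=1$ also needs its own argument. There the law of $F(X)$ can have large Hausdorff dimension, yet two nonlinear features always suffice.

The error analysis of Xu et al. additionally assumes that the link is Lipschitz in the representation. That assumption limits the saving to one coordinate.

**Corollary 1.** *Suppose that a model in $\mathcal M_1$ has $F=g\circ R$, where $R$ takes values in $\mathbb R^q$ and $g$ is Lipschitz. Then $d\le q+1$.*

## 4 An illustrative example

Let $X$ be uniform, and consider
$$Y=m(X)+\varepsilon,\qquad \varepsilon\sim N(0,I_{d_y}),\quad \varepsilon\perp\!\!\!\perp X. \tag{4}$$
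Gaussian conditioning gives
$$b_0(x,y,t)=m(x)+\frac{2t-1}{(1-t)^2+t^2}\{y-t\,m(x)\}. \tag{5}$$
Thus $F$ can be identified with $m$. Choose $\beta\in C^\infty(\mathbb R^k)$ that is positive on $(1/3,2/3)^k$ and zero elsewhere, and define
$$S_k(z)=\beta(z)\,(1,z)\in\mathbb R^{k+1}.$$
This map is an injective immersion on the inner cube and sends everything else to the origin. Its image is a topological sphere.

**Proposition 1.** *If a locally Lipschitz $f:(0,1)^k\to\mathbb R^q$ generates the same $\sigma$-field as $S_k$ under Lebesgue measure, then $q\ge k+1$.*

For $m(x)=S_r(x_1,\dots,x_r)$, the first $r$ covariates are exhaustive, so $d_{\rm ex}=r$. An unbiased representation must be constant wherever $m=0$, and Proposition 1 gives $d=r+1$. Discarding irrelevant information therefore costs a coordinate.

## 5 Sharpness for general cases

With finite smoothness, the cost can be proportional to $d_x$.

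**Theorem 2.** *Let $1\le r\le d_x$ and $s\in\{1,2,\dots,\infty\}$. There is a model (4) in $\mathcal M_s$ with velocity rank $r$ such that*

*(i) $d=\bar d_s(r)$, and $R_0=m$ has exactly this many coordinates;*

*(ii) $b_0(x,y,t)=g^\dagger(R^\dagger(x),y,t)$ for a continuous $g^\dagger$ and a $C^s$ map $R^\dagger$ with at most $r+1$ coordinates.*

By (ii), the loss (2) reaches its unrestricted minimum with $r+1$ coordinates. This happens although the minimal representation has the affine link (5). The smallest width that minimizes the population loss can therefore be far below $d$.

Theorems 1 and 2 determine the largest intrinsic dimension exactly. They also show that the largest gap $d-d_{\rm ex}$ at rank $r$ is $\bar d_s(r)-r$ or one less. By Corollary 1, every factorization of the extremal model through fewer than $d-1$ coordinates has a non-Lipschitz link.

## 6 Estimating the dimension

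### 6.1 Empirical consistency for the rank

Let $(X_i,Y_i)$, $i\le n$, be independent observations. Partition $\mathcal X$ into cubes of side $h=1/\lceil n^{1/(d_x+2)}\rceil$, and let $A(x)$ be the cube containing $x$. Following (3), define
$$\hat N(x,y)=\frac1{nh^{d_x}}\sum_{X_i\in A(x)}2(Y_i-y)\varphi(2y-Y_i),\qquad \hat W(x,y)=\frac1{nh^{d_x}}\sum_{X_i\in A(x)}\varphi(2y-Y_i),$$
and set $\hat F=\hat N/\max(\hat W,1/\log n)$. Let $\mathcal R_{q,n}$ be the set of $(\log n)$-Lipschitz maps $\mathcal X\to\mathbb H$ whose derivative has rank at most $q$ almost everywhere. Put
$$\hat r=\min\Big\{q:\inf_{G\in\mathcal R_{q,n}}\|\hat F-G\|_{L_2(\mathcal X;\mathbb H)}<\sqrt h\Big\},$$
with $\hat r=d_x$ if the set is empty.

**Theorem 3.** *For every model in $\mathcal M_1$, $\mathbb P(\hat r=r)\to1$. For every model in $\mathcal M_s$, the interval $[\hat r,\bar d_s(\hat r)]$ therefore contains $d_{\rm ex}$ and $d$ with probability tending to one.*

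### 6.2 Optimality of the interval

We call two sets of models *indistinguishable* if no sequence of tests, possibly randomized, has error probability tending to zero at each model in their union. No uniformity is demanded of the tests.

**Theorem 4.** *Fix any $d_y\ge1$, and let $X$ be uniform.*

*(i) For $1\le r\le d_x$ and any $s$, the rank-$r$ models in $\mathcal M_s$ with $d=r$ are indistinguishable from those with $d=\bar d_s(r)$.*

*(ii) For $2\le r<d_x$, the rank-$r$ models in $\mathcal M_\infty$ with $d_{\rm ex}=r$ are indistinguishable from those with $d_{\rm ex}=r+1$.*

Part (i) concerns the two endpoints of the interval in Theorem 3. Part (ii) shows that changing the target to $d_{\rm ex}$ does not restore exact estimation.

**Corollary 2.** *Let $\hat I_n$ be intervals with $\mathbb P(d\in\hat I_n)\to1$ throughout $\mathcal M_s$. For each $1\le r\le d_x$, there is a rank-$r$ model at which*
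$$\limsup_n\mathbb P\{\operatorname{length}(\hat I_n)\ge\bar d_s(r)-r\}>0.$$
*In particular, $d$ has no consistent estimator on $\mathcal M_\infty$. Consistent intervals consisting of two consecutive integers exist on $\mathcal M_s$ if and only if $s\ge(d_x-1)/2$.*

## 7 Conclusion

The smallest sufficient $\sigma$-field need not have the smallest dimension. By giving up unbiasedness, GenSDR can save about $(d_x-r)/s$ coordinates. Data determine the velocity rank, but in the worst case they cannot narrow the range of intrinsic dimensions that this rank allows.

These are worst-case results, and we make no claim that $\hat r$ is efficient to compute. We have not determined whether $d_{\rm ex}\le r+1$ holds for every model in $\mathcal M_1$.

# Supplementary Material

## A Auxiliary results

We use the following form of Sard's theorem (Federer, 1969, Theorem 3.4.3). Let $f$ be a $C^s$ map from an open subset of $\mathbb R^p$ into a normed space, with $s<\infty$, and let $0\le\nu<p$ be an integer. Then
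$$\mathcal H^{\nu+(p-\nu)/s}\big(f(\{\operatorname{rank}Df\le\nu\})\big)=0. \tag{A.1}$$

We also use the classical weak continuity of minors. Let $f,g$ be $\Lambda$-Lipschitz maps into $\mathbb R^j$, and let $J$ denote a fixed $j\times j$ Jacobian minor. For $\zeta\in C_c^\infty$,
$$\Big|\int\zeta\,(Jf-Jg)\Big|\le C_\zeta\Lambda^{j-1}\|f-g\|_{L_1(\operatorname{supp}\zeta)}. \tag{A.2}$$
To see this, replace the factors in $df_1\wedge\dots\wedge df_j$ one at a time, and integrate each $d(f_i-g_i)$ by parts.

**Proof of Lemma 1.** Let $p_x(y)$ be the denominator of (3). It is positive and real analytic, its integral is $2^{-d_y}$, and
$$b_0(x,y,\tfrac12)=2y+\nabla_y\log p_x(y).$$
Thus $F(x)$ determines $p_x$. Since Gaussian convolution is injective, it determines the law of $Y$ given $X=x$. The map from this law to $F(x)$ is continuous for weak convergence, so its inverse is Borel by the Lusin–Souslin theorem. Finally, a sub-$\sigma$-field of $\sigma(X)$ is sufficient exactly when the conditional law is measurable with respect to it. ∎

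**Lemma A.1.** *Let $U\subseteq\mathbb R^p$ be open and $R:U\to\mathbb R^q$ locally Lipschitz. Let $G:U\to\mathbb R^j$ be $C^1$, with derivative of rank $j$ at some point. If $G=\gamma(R)$ almost everywhere for a Borel map $\gamma$, then $\operatorname{rank}DR\ge j$ on a set of positive measure.*

**Proof.** Shrink $U$ to a relatively compact ball on which $DG$ has rank $j$. Let $i$ be the essential maximum of $\operatorname{rank}DR$ there, and suppose that $i<j$. After reordering, $\omega=dR_1\wedge\dots\wedge dR_i$ is nonzero on a set of positive measure. Take $\omega=1$ if $i=0$.

For smooth $g$, mollification of $R$ gives the distributional identity
$$d\{g(R)\omega\}=\sum_l\partial_lg(R)\,dR_l\wedge\omega=0.$$
In particular, $d\omega=0$. Each $G_l$ is an $L_1$ limit of functions $g(R)$ with $g$ smooth, and $\omega$ is bounded. Hence $dG_l\wedge\omega=d(G_l\omega)=0$. At almost every point where $\omega\ne0$, all $dG_l$ therefore lie in the span of $dR_1,\dots,dR_i$. This contradicts $i<j$. ∎

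The next lemma adapts the argument of Barański et al. (2020) to Hilbert space.

**Lemma A.2.** *Let $\mu$ be a probability measure carried by a $\sigma$-compact set $A\subset\mathbb H$ with $\mathcal H^q(A)=0$. Some bounded linear map $L:\mathbb H\to\mathbb R^q$ is injective on a Borel set of full $\mu$-measure.*

**Proof.** Set $Lz=(\langle\xi_i,z\rangle)_{i\le q}$, where the $\xi_i$ are independent centered Gaussian vectors with the same injective covariance operator. Fix $z$ and a compact set $A'\subseteq A\setminus\{z\}$. The variance of $\langle\xi_1,z-z'\rangle$ is bounded below for $z'\in A'$.

Cover $A'$ by balls with centers $z_l\in A'$ and radii $\rho_l$. Then
$$\mathbb P(\|L\|\le M,\ Lz\in LA')\le\sum_l\mathbb P(\|L(z-z_l)\|\le M\rho_l)\le CM^q\sum_l\rho_l^q,$$
and the last sum can be made arbitrarily small. Since $A\setminus\{z\}$ is $\sigma$-compact, almost surely no other point of $A$ has image $Lz$.

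The pairs $(L,z)$ for which this fails form a countable union of closed sets. Fubini's theorem completes the proof. ∎

## B Proofs of the population results

### B.1 Proofs of Theorem 1 and Corollary 1

The case $r=0$ is immediate. Otherwise, apply Lemma A.1 to $r$ suitable linear functionals of $F$. With Lemma 1, this gives $r\le d_{\rm ex}$. The inequality $d_{\rm ex}\le d$ holds by definition.

**Rank at least two.** It suffices to treat finite $s$, because $\bar d_{d_x}=\bar d_\infty$. The set where $DF$ has rank $r$ is open. By the constant rank theorem, its image is a countable union of $C^1$ images of $r$-cubes, and so is $\mathcal H^{r+1}$-null. Apply (A.1) with $\nu=r-1$ to the remaining points. It follows that $\mathcal H^{\bar d_s(r)}(F(\mathcal X))=0$.

Lemma A.2 now gives $L$ with $\sigma(LF(X))=\sigma(F(X))$. The same lemma proves Corollary 1, whose hypothesis implies $\mathcal H^{q+1}(F(\mathcal X))=0$.

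**Rank one.** We use a category argument in the style of Kahane (1975). Let $\mathcal A$ be the closure of
$$\{\phi\circ F:\ \phi:\mathbb H\to\mathbb R^2\text{ is smooth}\}$$
under $C^1$ convergence on compact sets. This is a Baire space, and its members are unbiased. For a Borel set $B\subseteq\mathbb H$ and $0<\epsilon<1$, let $\mathcal U(B,\epsilon)$ consist of those $R\in\mathcal A$ for which
$$\mathbb E|1_B(F(X))-g(R(X))|<4\epsilon$$
for some bounded continuous $g$. This set is open. We show that it is dense.

Fix $R=\phi\circ F$ and a compact set $\mathcal K\subset\mathcal X$. Choose a smooth $1$-periodic function $\vartheta$ with $\vartheta'=-1$ on $[0,1-\epsilon]$. For $\kappa>0$, the compact set
$$\Gamma=R(\mathcal K\cap\{\|DR\|\ge\kappa\})$$
has zero area, by the constant rank theorem. Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that vanishes near $\Gamma$ and satisfies $\mathbb P(R(X)\in\Gamma\cup\{\chi=1\})>1-\epsilon$. Put
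$$R'=R+\delta\,\chi(R)\,\vartheta(R_1/\delta+\xi)\,e_1.$$
The $C^1$ distance from $R'$ to $R$ on $\mathcal K$ is at most $\kappa\|\vartheta'\|_\infty+O(\delta)$. It is small if we choose first $\kappa$ and then $\delta$ small.

Where $\chi(R)=1$ and $R_1/\delta+\xi\in[0,1-\epsilon]+\mathbb Z$, the coordinate $R_1'$ takes countably many values. Averaging over $\xi\in[0,1]$, we can therefore choose $\xi$ and a Borel set $N$ of zero area with $\mathbb P(R'(X)\in N)>1-2\epsilon$.

Choose compact sets $B_1\subseteq B$ and $B_0\subseteq B^c$ that together contain $F(X)$ with probability above $1-\epsilon$. Let $\psi$ be smooth on $\mathbb H$ and equal to $i$ on $B_i$. By Fubini's theorem, $\mathbb P(R'(X)+v\in N)=0$ for almost every $v\in\mathbb R^2$. Take such a $v$ small, and set $R''=R'+v\psi(F)$. Then $1_B(F)=1_{N^c}(R'')$ outside an event of probability at most $3\epsilon$. Approximating the indicator by a continuous function gives $R''\in\mathcal U(B,\epsilon)$.

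Intersect these dense open sets over a countable generating family of sets $B$ and a sequence $\epsilon\to0$. Every member of the intersection is exhaustive. Hence $d\le2$. ∎

### B.2 Proof of Proposition 1

On the inner cube, the identity map is almost everywhere a function of $f$. Lemma A.1 gives $q\ge k$. If $q=k$, it also shows that $\det Df\ne0$ on a set of positive measure.

The map $f$ is constant outside the inner cube. Stokes' theorem therefore gives
$$\int g(f)\det Df=0$$
for every smooth $g$, and by approximation for every bounded Borel $g$. The function $\operatorname{sign}\det Df$ vanishes almost everywhere outside the inner cube. It is thus measurable with respect to $S_k$, and hence with respect to $f$. Taking it as $g(f)$ yields $\int|\det Df|=0$, a contradiction. ∎

For $m(x)=S_r(x_1,\dots,x_r)$, fix almost any value of the remaining covariates and apply the proposition. This justifies $d=r+1$ in Section 4.

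### B.3 Proof of Theorem 2

Section 4 covers the case $\bar d_s(r)=r+1$. Otherwise, $r\ge2$ and $s<\infty$. Put
$$p=d_x-r+1,\qquad \ell=\lceil p/s\rceil-1,\qquad k=r-1+\ell,\qquad M=2^{p\ell}.$$
Then $\ell\ge2$, $s\ell<p$ and $\bar d_s(r)=k+1$. Write $x=(a,u)\in\mathbb R^{r-1}\times\mathbb R^p$. After rescaling the coordinates, we may assume that $\mathcal X$ contains $[0,k+1]^{r-1}\times[0,1]^p$.

**Step 1: a rank-one map that fills a cube.** We follow Kaufman's construction, using a Cantor set of positive measure. Let $Q_\emptyset=[0,1]^p$. Given a word $w\in\{1,\dots,M\}^{j-1}$, divide $Q_w$ into $M$ congruent cubes. Shrink each about its center by the factor $1-(j+1)^{-2}$, and call the results $Q_{w1},\dots,Q_{wM}$. The set $C=\bigcap_j\bigcup_{|w|=j}Q_w$ has measure $2^{-p}$.

For $|w|=j\ge1$, choose a smooth $\psi_w:\mathbb R^p\to[0,1]$ with $\{\psi_w=1\}=Q_w$. Let $\{\psi_w>0\}$ be an open cube whose closure lies in the interior of the unshrunk cube. A product of univariate bumps does this, with
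$$\|\psi_w\|_{C^s}\le c\,(j^22^{\ell j})^s.$$
At any point, at most one $\psi_w$ takes a value in $(0,1)$, so at most one has a nonzero gradient.

Divide $[0,1]^\ell$ repeatedly into $M$ congruent cubes, without shrinking, and index them by the same words. Let $c_w$ be the corner of cube $w$ nearest the origin, and let $w^-$ be the parent of $w$. Define
$$K=\sum_{w\ne\emptyset}(c_w-c_{w^-})\psi_w. \tag{B.1}$$
The terms of level $j$ have disjoint supports, and their sum has $C^s$ norm $O(j^{2s}2^{(s\ell-p)j})$. Thus $K$ is $C^s$, has rank at most one, and vanishes outside $Q_\emptyset$.

Under the uniform law on $C$, the successive letters are independent and uniform. Consequently, **$K$ maps the uniform law on $C$ to the uniform law on $[0,1]^\ell$.**

**Step 2: the model.** Let $\Pi_i$ exchange coordinates $1$ and $i$ of $\mathbb R^k$. Set
$$m(a,u)=\sum_{i=1}^kS_k\big(\Pi_i(a-ie_1,K(u))\big). \tag{B.2}$$
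The summands have disjoint compact supports. The map $m$ is $C^s$ and has rank at most $r$, since it is a smooth function of $(a,K(u))$. To see that rank $r$ occurs, choose $w$ with distinct $c_w,c_{w^-}\in(1/3,2/3)^\ell$. Take $\nabla\psi_w(u)\ne0$ and $a-e_1\in(1/3,2/3)^{r-1}$.

As $m$ has $k+1$ coordinates, $d\le k+1$.

**Step 3: the lower bound.** Suppose that a locally Lipschitz $R:\mathcal X\to\mathbb R^q$ generates $\mathcal G_{Y|X}$. Then $R=\phi(m)$ and $m=\gamma(R)$ almost everywhere, for Borel maps $\phi,\gamma$. Put $f=\phi\circ S_k$. For each $i$,
$$f\big(\Pi_i(a,K(u))\big)=R(a+ie_1,u)\quad\text{for a.e. }(a,u)\in[0,1]^{r-1}\times C.$$
By Step 1, the argument of $f$ is uniform on $[0,1]^k$ when $(a,u)$ is uniform. Thus $f$ is essentially bounded, and $\gamma(f)=S_k$ almost everywhere.

A shift in $a_1$ moves this argument in direction $e_i$. Let $\Lambda$ be a Lipschitz constant of $R$ on $[0,k+1]^{r-1}\times[0,1]^p$. For every $i$ and $t$, we obtain
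$$\|f(z+te_i)-f(z)\|\le\Lambda|t|$$
for almost every $z$ with $z,z+te_i\in[0,1]^k$. All $k$ weak partial derivatives of $f$ are therefore bounded, and $f$ has a Lipschitz version. It generates the same $\sigma$-field as $S_k$, so Proposition 1 gives $q\ge k+1$.

**Step 4: a small exhaustive representation.** Let $\rho=1/(4M)$, and define
$$\tau(u)=\sum_{j\ge1}\sum_{|w|=j}\rho^j\,(1,w_j)\,\psi_w(u)\in\mathbb R^2,$$
where $w_j$ is the last letter of $w$. The series converges in $C^s$.

We claim that $\tau(u)$ determines every $\psi_w(u)$. The sequence $\Psi_j(u)=\sum_{|w|=j}\psi_w(u)$ either consists of ones or has the form $(1,\dots,1,t,0,\dots)$. Such sequences are totally ordered coordinatewise, so $\tau_1(u)$ determines the sequence.

The words with $\psi_w(u)>0$ are the successive prefixes of one word. Suppose that two points have the same $\tau_1$, and that their words first differ at position $j$. If $\Psi_j<1$, all later terms vanish, so their values of $\tau_2$ differ. If $\Psi_j=1$, these values differ by at least $\rho^j\{1-M\rho/(1-\rho)\}>0$. This proves the claim.

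Hence $m$ is a function of $R^\dagger=(a,\tau(u))\in\mathbb R^{r+1}$. Both maps are continuous on the compact set $\overline{\mathcal X}$, so this function is continuous on $R^\dagger(\overline{\mathcal X})$. Extend it by Tietze's theorem and substitute it in (5) to obtain $g^\dagger$. ∎

## C Proofs of the sample-level results

### C.1 Proof of Theorem 3

Let $N=\mathbb E\hat N$ and $W=\mathbb E\hat W$. The functions of $Y_i$ in their definitions are bounded uniformly for $y\in\mathbb B$. Both variances are therefore $O(n^{-1}h^{-d_x})=O(h^2)$, uniformly in $(x,y)$. The moment bound, Markov's inequality and the lower bound on the density give $W\ge c>0$.

By (3), $N/W$ is a weighted average of $b_0(x',y,\frac12)$ over $x'\in A(x)$. It is bounded and lies within $O(h)$ of $b_0(x,y,\frac12)$. For large $n$,
$$\|\hat F-N/W\|_2\le(\log n)\{\|\hat N-N\|_2+\|N/W\|_2\,|\hat W-W|\}.$$
It follows that $\mathbb E\|\hat F-F\|_{L_2}^2=O(h^2\log^2n)$. With probability tending to one, $\|\hat F-F\|_{L_2}<\sqrt h$. Since eventually $F\in\mathcal R_{r,n}$, this event implies $\hat r\le r$.

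If $r\ge1$, choose a linear map $L:\mathbb H\to\mathbb R^r$, a minor $J$ and a test function $\zeta$ with $\int\zeta\,J(LF)\ne0$. Every $G\in\mathcal R_{r-1,n}$ has $J(LG)=0$. By (A.2),
$$\|F-G\|_{L_2}\ge c(\log n)^{1-r}>2\sqrt h$$
for large $n$. The same event therefore implies $\hat r\ge r$. Coverage follows from Theorem 1. ∎

### C.2 Three devices

**Realizing a regression map.** We will construct uniformly bounded maps $m_\theta$ into some $\mathbb R^j$. When $d_y\ge j$, they can be used directly in (4). For arbitrary $d_y$, use instead the conditional density
$$\varphi(y)\Big\{1+c\sum_{i\le j}m_{\theta,i}(x)\,h_i(y)\Big\}.$$
Here the $h_i$ are bounded, continuous and linearly independent, with Gaussian mean zero, and $c>0$ is small.

Then $F$ is a smooth injective function of $m_\theta$. This function is also an immersion. Indeed, if a variation $\dot p$ of $p_x$ has $\nabla_y(\dot p/p_x)=0$ on $\mathbb B$, analyticity and $\int\dot p=0$ force $\dot p=0$. Injectivity of convolution then makes the parameter variation zero. Thus $\mathcal G_{Y|X}=\sigma(m_\theta(X))$, and the velocity rank is the maximal rank of $Dm_\theta$. Uniform convergence of the maps implies convergence of the models in total variation.

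**The category argument.** Let models depend continuously in total variation on $\theta$ in a compact metric space. Then a comeager set of parameters is indistinguishable from any disjoint dense set.

To see this, let $\pi_n(\theta)$ be the probability that a test chooses the comeager set. Each $\pi_n$ is continuous. Under consistency, the closed sets $\bigcap_{n\ge N}\{\pi_n\ge1/2\}$ cover the comeager set. One of them has nonempty interior and so meets the dense set, a contradiction.

**Packing regions into $r$ coordinates.** Let $r\ge2$ and $a\in(0,1)^{r-1}$. Let $t_l(u)\in[0,1]$ be smooth functions, indexed by distinct integers, such that the sets $O_l=\{0<t_l<1\}$ are disjoint. For weights $\delta_l>0$, put
$$P(a,u)=\sum_l\delta_l\,t_l(1-t_l)(1+a_1)\,(1,\ l+t_l,\ a_2,\dots,a_{r-1})\in\mathbb R^r. \tag{C.1}$$
This map vanishes exactly when $u\notin\bigcup_lO_l$. Otherwise, the ratios of its coordinates determine $l$, $t_l(u)$ and $a_2,\dots,a_{r-1}$. Its first coordinate then determines $a_1$.

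### C.3 Proof of Theorem 4(i)

**The case $\bar d_s(r)=r+1$.** Let $a=(x_1,\dots,x_r)$. Choose smooth $\chi_j\ge0$, positive exactly on $I_j=(2^{-j},2^{1-j})$. For $\theta\in[0,1]^{\mathbb N}$, let $w_\theta=\sum_j\epsilon_j\theta_j\chi_j$ and
$$m_\theta=\Big(\sum_j\epsilon_jS_r(2^ja_1-1,a_2,\dots,a_r),\ \int_0^{a_1}w_\theta,\ w_\theta(a_1)a_2,\dots,w_\theta(a_1)a_r\Big).$$
Take $\epsilon_j>0$ decreasing fast enough that both series converge in every $C^k$, uniformly in $\theta$. Each model has rank $r$.

If every $\theta_j$ is positive, the last $r$ coordinates determine $a$ almost everywhere, so $d=r$. These parameters form a dense $G_\delta$ set.

If some $\theta_j=0$, the last $r$ coordinates are constant on the slab $a_1\in I_j$. Proposition 1, applied on that slab, and Theorem 1 give $d=r+1$. These parameters are dense, so the category argument applies.

**The case $\bar d_s(r)>r+1$.** Truncate (B.1) at level $N$ to obtain $K_N$, and substitute it in (B.2) to obtain $m_N$. Then $m_N\to m_\infty:=m$ in $C^s$. Choose $N_0$ so that $m_N$ has maximal rank $r$ for all $N\ge N_0$.

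Choose disjoint closed cubes $V_j\subset(0,1)^p$. Rescale $a$ as in Section B.3, and rescale $u$ so that $Q_\emptyset$ becomes $V_j$. Multiply the resulting copy of $m_N$ by a positive constant depending only on $j$. This gives maps $m_{j,N}$ that vanish for $u\notin V_j$ and satisfy $\sup_N\|m_{j,N}\|_{C^s}\le2^{-j}$.

For finite $N$, partition $V_j$, up to a null set, into finitely many open sets of two kinds. The first are the rescaled sets $\{0<\psi_w<1\}$ with $|w|\le N$. The others are open sets on which the rescaled $K_N$ is constant. Every open set is the positivity set of a smooth function bounded by $1/2$. Each piece therefore has the form $\{0<t_l<1\}$, and on it $m_{j,N}$ is a function of $(a,t_l(u))$.

Let $P_{j,N}$ be the corresponding map (C.1). Use different labels for different pairs $(j,N)$, and choose the weights so that $\|P_{j,N}\|_{C^s}\le2^{-j-N}$. Put $P_{j,\infty}=0$. For $\theta=(N_j)$ in the compact space $\{N_0,N_0+1,\dots,\infty\}^{\mathbb N}$, define
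$$m_\theta=\Big(\sum_jm_{j,N_j},\ \sum_jP_{j,N_j}\Big).$$
This family is continuous in $C^s$, and every member has maximal rank at least $r$.

If every $N_j$ is finite, the first block is almost everywhere a function of the second, which has $r$ coordinates. Hence $d\le r$. Theorem 1 then shows that both $d$ and the velocity rank equal $r$. These parameters form a dense $G_\delta$ set. By $C^1$ continuity, every member of the family has velocity rank $r$.

If some $N_j=\infty$, then $m_\theta=(m_{j,\infty},0)$ for $u\in V_j$. Step 3 of Section B.3 uses only this region, so $d\ge\bar d_s(r)$. Theorem 1 gives equality. These parameters are dense, and the category argument applies again. ∎

### C.4 Proof of Theorem 4(ii)

We first show that three sheets meeting along a common face cannot be separated in $\mathbb R^r$ unless that face degenerates.

**Lemma C.1.** *Let $Q\subset\mathbb R^{r-1}$ be a closed cube, with $r\ge2$. Let $f_1,f_2,f_3:Q\times[0,1]\to\mathbb R^r$ be Lipschitz, with $f_i(\cdot,0)=f_0$. Suppose that together they are injective on the disjoint union of their domains, after removal of a null set. Then $\operatorname{rank}Df_0<r-1$ almost everywhere.*

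**Proof.** We use two standard facts. The pushforward of an oriented box in $\mathbb R^r$ by a Lipschitz map into $\mathbb R^r$ is integration against its degree. This degree is an integer-valued function of bounded variation, and pushforward commutes with taking boundaries (Federer, 1969, Section 4.1). Also, the derivative of an integer-valued function of bounded variation is concentrated on its approximate jump points (Ambrosio, Fusco and Pallara, 2000, Chapter 3).

Suppose that the conclusion fails. Take an interior Lebesgue point at which some $(r-1)$-minor of $Df_0$ is nonzero. Let $Q_\rho$ be the cube of half-side $\rho$ about it. For all small $\rho$, the pushforward current $T_\rho=f_{0\#}[Q_\rho]$ is nonzero. It is carried by $E=f_0(Q)$, and $\mathcal H^{r-1}(E)<\infty$.

Let $\Sigma_\rho$ be the part of $\partial(Q_\rho\times[0,\rho])$ with positive last coordinate. These sets are disjoint for different $\rho$. For almost every $\rho$, the removed null set meets $\Sigma_\rho$ in an $\mathcal H^{r-1}$-null set. For those $\rho$, the images $f_i(\Sigma_\rho)$ are pairwise disjoint up to $\mathcal H^{r-1}$-null sets. Only countably many of them can meet $E$ in positive measure. Fix a small $\rho$ with $\mathcal H^{r-1}(f_i(\Sigma_\rho)\cap E)=0$ for all three $i$.

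Let $v_i$ be the degree of $f_i$ on $Q_\rho\times[0,\rho]$. The boundary of the corresponding current, restricted to $E$, equals $\pm T_\rho$. Hence $v_1,v_2,v_3$ have a common jump point. At that point, each set $\{v_i\ne0\}$ has lower density at least $1/2$. But these three sets are disjoint up to null sets, by injectivity and because Lipschitz maps preserve null sets. This is impossible. ∎

Now let $p=d_x-r+1\ge2$, and write $x=(a,u)$ as before. Fix a compact nowhere dense set $C\subset(0,1)^p$ of positive measure. Choose disjoint balls in $(0,1)^p\setminus C$ whose centers $u_l$ accumulate at every point of $C$.

In ball $l$, take three disjoint open cubes with common vertex $u_l$. Choose smooth functions $t_{l,1},t_{l,2},t_{l,3}$ with values in $[0,1/2]$, positive exactly on these cubes. Using products of univariate bumps, make each strictly increasing near $u_l$ along rays entering its cube. For $\theta\in\{0,1\}^{\mathbb N}$ with $\theta_1=1$, put
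$$m_\theta(a,u)=\Big(a,\ \sum_l\epsilon_l\theta_l\,(t_{l,1},t_{l,2},t_{l,3})(u)\Big).$$
For rapidly decreasing $\epsilon_l>0$, this is a continuous family of smooth rank-$r$ maps.

Suppose that $\theta$ has finite support. Apply (C.1) to the active functions $t_{l,i}$ and to one further function that is positive exactly outside their closed cubes. The result is exhaustive, so $d_{\rm ex}=r$. These parameters are dense.

For a comeager set of $\theta$, the centers with $\theta_l=1$ accumulate at every point of $C$. Fix such a $\theta$, and suppose that a locally Lipschitz $R:\mathcal X\to\mathbb R^r$ is exhaustive. Write $m_\theta=\gamma(R)$ almost everywhere.

At an active center $u_l$, use polar coordinates to choose short vectors $v_1,v_2,v_3$ pointing into the three cubes. By Fubini's theorem, we can choose them so that $m_\theta=\gamma(R)$ almost everywhere on each sheet $\{(a,u_l+tv_i):0<t\le1\}$. The map $m_\theta$ is injective on the union of these sheets. Lemma C.1, applied on compact cubes in $a$, shows that $R(\cdot,u_l)$ has rank below $r-1$ almost everywhere.

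By (A.2), the same holds for $R(\cdot,u)$ for every $u\in C$. However, for almost every $u\in C$, the vector $a$ is almost everywhere a function of $R(a,u)$. This contradicts Lemma A.1. Thus $d_{\rm ex}>r$, and Theorem 1 gives $d_{\rm ex}=r+1$. The category argument completes the proof. ∎

### C.5 Proof of Corollary 2

Suppose that the displayed probability tends to zero at every rank-$r$ model. With probability tending to one, $\hat I_n$ then contains $d$ but not both $r$ and $\bar d_s(r)$. Testing whether $r\in\hat I_n$ contradicts Theorem 4(i).

Finally, $\max_r\{\bar d_s(r)-r\}=1$ exactly when $s\ge(d_x-1)/2$. In that case, Theorem 3 shows that $\{\hat r,\hat r+1\}$ is consistent. Otherwise, $\bar d_s(2)-2\ge2$, and the first assertion excludes intervals of length one. ∎
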